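# Over-the-Air Federated Learning with Interacting Personal Surfaces: A Worst-User Gain Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of over-the-air federated learning (OTA-FL) is limited by the weakest participating channel. Giving every user a personal reconfigurable intelligent surface (RIS) appears to remove this bottleneck. However, each surface also reflects the signals of the other users, and these reflections can cancel their channels. This paper proves that the surfaces can always be configured, using phase shifts only, so that all users simultaneously keep a fixed fraction of their stand-alone gains. The fraction depends only on the power that a surface leaks to other users, relative to the power it delivers to its owner. Conservation of energy bounds this ratio in terms of the owner's links alone. The guarantee is therefore independent of the number of users, the direct links, and the near–far spread. In contrast, uncoordinated designs can leave the weakest of $m$ users with an $O(1/m)$ fraction of its power gain, even at arbitrarily small leakage. The underlying result is a dimension-free version of Bang's lemma for non-symmetric matrices, proved with the recent solution of the Komlós conjecture. We derive a convergence bound for non-convex learning with imperfect channel knowledge, and extend the gain guarantee to several configurations, several links per user, and strong leakage.

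## I. Introduction

In federated learning (FL), users train a common model by exchanging updates with a parameter server (PS) [1]. OTA-FL lets the wireless channel add these updates [2]. To obtain the intended sum, each user inverts its own channel, so the weakest channel determines the noise in the aggregate. Power control can trade this noise against misalignment, but fading then worsens the scaling of the error with the number of users [3].

An RIS can strengthen weak channels, and its configuration can be designed jointly with learning [4], [5]. Mao and Yener [5] propose a *personal* RIS for every user, placed nearby and tuned by its owner. Their experiments with ten users favor this architecture over a single shared surface. Their convergence bounds, however, depend on the weakest direct link among all users and rounds. This leaves open whether personal surfaces can protect every user of a large network.

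The difficulty is that a surface cannot choose whose signal it reflects. The two-user capacity comparison of Zhang and Zhang [6] assumes that cross-reflections between distributed surfaces are negligible. Unintended reflections have been analyzed under statistical channel models [7], [8] and treated by numerical optimization [9]. To our knowledge, no existing result gives every user a fraction of its stand-alone gain that is independent of the network size, for every channel realization with bounded leakage.

Mathematically, we seek a vector $\mathbf z$ with unit-modulus entries for which every entry of $\mathbf d+A\mathbf z$ is at least a constant times the corresponding diagonal entry of $A$, in modulus. Bang's argument [10] solves this problem when $A$ is Hermitian. For an arbitrary $m\times m$ matrix, Ball [11] obtains the full diagonal entries with a vector satisfying $\|\mathbf z\|_2\le\sqrt m$; see also [12]. The complex plank theorems [13], [14] likewise control the Euclidean norm. Passive surfaces require a bound on every coordinate, and rescaling such a vector can lose a factor of $m$ in power.

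Our contributions are as follows.

- We prove that a single phase-only configuration gives every user a fraction $c(\rho)>0$ of its stand-alone gain, where $\rho$ bounds the relative leakage of each surface. Moreover, $c(\rho)\to1$ as $\rho\to0$. No symmetry, sparsity, or fading law is assumed.
- We derive a convergence bound whose communication terms involve only $c(\rho)$ and the stand-alone gains in place of the weakest channel.
- We show that $O(1+\rho)$ configurations per round recover an absolute constant fraction of the gain. We also treat joint uplink and downlink design, and arbitrarily strong leakage with bounded channel correlation.
- We give networks in which coordination reduces the aggregation error from $\Omega(m^{-3/2})$ to $O(m^{-2})$.

The proof relies on the Komlós theorem of Guo, Fang, and Lu [15], for which Karingula and Lovett [16] give a shorter proof. Applied directly, it leaves a disturbance comparable to the largest leakage amplitude in the network, which can overwhelm a user's own gain. We overcome this by assigning users different scales of phase adjustment and rounding one scale at a time. The assignment adapts the weighted local search used for majority colorings of digraphs [18], [19]. The use of discrepancy theory to keep many values away from zero also appears in the construction of flat Littlewood polynomials [21].

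Our constants are large, and the lower bound $c(\rho)$ decays exponentially in $\rho$. The results establish the scaling with network size, and are not practical link budgets.

Section II describes the model and Section III the design. Section IV states the main results, Section V extends them, and Section VI analyzes two baselines. Section VII concludes. Proofs appear in Appendices A–D.

## II. System Model

### A. Federated Learning Model

There are $m$ users with weights $\alpha_i>0$ summing to one. They minimize

$$F(\mathbf w)=\sum_{i=1}^m\alpha_iF_i(\mathbf w),\qquad \mathbf w\in\mathbb R^q .$$

The local losses may differ and need not be convex. We assume $F\ge F_*$.

As in the personal RIS model of [5], the global model $\mathbf w_t$ is broadcast without error. User $i$ sets $\mathbf w^i_{t,0}=\mathbf w_t$ and runs

$$\mathbf w^i_{t,k+1}=\mathbf w^i_{t,k}-\eta\nabla F_i(\mathbf w^i_{t,k},\xi^i_{t,k}),\qquad 0\le k<\tau^i_t,$$

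with independent samples. The number of steps $\tau_t^i\in\{1,\dots,\tau\}$ is fixed before local training. The normalized update is

$$\mathbf p_t^i=\frac{\mathbf w_t-\mathbf w^i_{t,\tau_t^i}}{\eta\tau_t^i}.$$

### B. Personal RIS-Assisted Communication Model

*1) Uplink Communication Model:* The users and the PS have one antenna each. Channels are constant within a round, whose index we omit when possible. Surface $j$ belongs to user $j$ and has a vector $\boldsymbol\theta_j$ of $N$ unit-modulus reflection coefficients.

Let $d_i$ be the direct channel of user $i$. Let $\mathbf u_{ij}\in\mathbb C^N$ be the channel from user $i$ to surface $j$, and $\mathbf r_j\in\mathbb C^N$ the channel from that surface to the PS. We retain all paths that meet at most one surface:

$$h_i=d_i+\sum_{j=1}^m(\mathbf u_{ij}\circ\mathbf r_j)^T\boldsymbol\theta_j,$$

where $\circ$ is the entrywise product. The PS receives

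$$\mathbf y_t=\sum_i h_t^i\mathbf x_t^i+\mathbf n_t,\qquad \mathbf n_t\sim\mathcal{CN}(0,\sigma_c^2I_q),$$

and the transmit signals satisfy $\mathbb E\|\mathbf x_t^i\|^2\le P$.

The *stand-alone gain* of user $i$ is

$$\Gamma_i=\|\mathbf u_{ii}\circ\mathbf r_i\|_1>0.$$

It is the largest amplitude that the user's own surface can supply. Let $\boldsymbol\theta_i^\star$ be a co-phasing pattern, so that $(\mathbf u_{ii}\circ\mathbf r_i)^T\boldsymbol\theta_i^\star=\Gamma_i$.

We keep these patterns and choose one common phase per surface, setting $\boldsymbol\theta_j=z_j\boldsymbol\theta_j^\star$ with $|z_j|=1$. Then

$$h_i(\mathbf z)=d_i+\sum_{j=1}^m a_{ij}z_j,\qquad a_{ij}=(\mathbf u_{ij}\circ\mathbf r_j)^T\boldsymbol\theta_j^\star,\qquad a_{ii}=\Gamma_i. \tag{1}$$

*2) Leakage:* Put $Q_{ij}=|a_{ij}|^2/\Gamma_j^2$ for $i\ne j$, and $Q_{jj}=0$. The network has *leakage at most $\rho$*, where $\rho>0$, if

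$$\sum_i Q_{ij}\le\rho\qquad\text{for every }j. \tag{2}$$

This condition bounds powers. The corresponding amplitudes can add up to order $\sqrt{\rho m}$ times a stand-alone gain. A weak user may also receive arbitrarily more through another surface than through its own.

Passivity supplies such a bound. Let $U_j$ be the matrix with rows $\mathbf u_{ij}^T$. In the scattering description of a passive medium [22], $U_j$ is a block of a contraction, so $\|U_j\|\le1$.

**Lemma 1.** *If $\|U_j\|\le1$ and $\Gamma_j^2/\|\mathbf r_j\|^2\ge\chi$ for all $j$, where $0<\chi<1$, then (2) holds with $\rho=1/\chi-1$.*

*Proof.* Column $j$ of $A=(a_{ij})$ equals $U_j(\mathbf r_j\circ\boldsymbol\theta_j^\star)$. Its squared norm is at most $\|\mathbf r_j\|^2\le\Gamma_j^2/\chi$. ∎

By reciprocity, $\Gamma_j^2/\|\mathbf r_j\|^2$ is the fraction of the power intercepted from the PS that surface $j$ delivers to its owner. It involves no other user.

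*3) Channel State Information (CSI):* The design uses estimates of the direct and cascaded channels, which we take to be conditional means given the pilots. For the selected configuration, write $h_t^i=\widehat h_t^i+\Delta_t^i$.

Given the past and the estimates, the errors $\Delta_t^i$ have mean zero. We assume that they are conditionally independent of one another, the samples, and the noise, and have variance at most $\widetilde\sigma_h^2$. This convention differs from that of [5], where zero-mean noise is added to the true channel.

## III. Joint Communication and Learning Design

### A. Power Control for Uplink

Suppose the phase design guarantees $|\widehat h_t^i|\ge\gamma$ for all users. With $G$ the gradient bound in Assumption 3 below and $\alpha_{\max}=\max_i\alpha_i$, set

$$\beta=\frac{\gamma\sqrt P}{G\alpha_{\max}},\qquad \mathbf x_t^i=\frac{\beta\alpha_i}{\widehat h_t^i}\mathbf p_t^i,\qquad \mathbf w_{t+1}=\mathbf w_t-\frac{\eta}{\beta}\operatorname{Re}\mathbf y_t. \tag{3}$$

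This is channel inversion with normalized local updates, as in [5]. The power constraint holds because $\mathbb E\|\mathbf p_t^i\|^2\le G^2$. It remains to guarantee a value of $\gamma$ that does not decay with $m$.

### B. Phase Design

Throughout, let

$$K=6\sqrt\pi<10.7,\qquad C=1.6\times10^6,\qquad r=\lceil C\rho\rceil .$$

*Scales.* Each user $j$ receives one of the $r$ integers $\ell_j$ satisfying

$$2^{-r}\Gamma_j<2^{\ell_j}\le\Gamma_j. \tag{4}$$

It will adjust its own channel by an amount of order $2^{\ell_j}$. We choose these integers so that users at nearby scales interact weakly:

$$\sum_iQ_{ij}2^{-|\ell_i-\ell_j|}\le\frac{10\rho}{r}\le\frac1{400^2}\qquad\text{for every }j. \tag{5}$$

Lemma 3 shows that this is always possible.

*Chords.* Write $e(x)=(1+\jmath x)/(1-\jmath x)$, where $\jmath^2=-1$, and let $s_j=2^{\ell_j}/\Gamma_j$. User $j$ is assigned two chords of the unit circle,

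$$[e(s_j),e(-s_j/3)]\qquad\text{and}\qquad[e(s_j/3),e(-s_j)]. \tag{6}$$

Both pass through

$$\mu_j=\frac{1-s_j^2/3}{1+s_j^2/3}.$$

Until surface $j$ is configured, the computation uses $\mu_j$ as its provisional value. Since the chords share this point, the choice between them can be postponed without changing the channels used in earlier decisions.

*Rounding.* Let $S_\ell=\{j:\ell_j=\ell\}$. These groups are processed in decreasing order of $\ell$. The members of a group move together from their provisional values to endpoints of their selected chords. We choose the endpoints so that

$$\Bigl|\sum_{j\in S_\ell\setminus\{i\}}a_{ij}(z_j-\mu_j)\Bigr|\le\frac K{150}\,2^{(\ell_i+\ell)/2}\qquad\text{whenever }\ell_i\ge\ell. \tag{7}$$

No constraint is imposed for users with smaller scales. They account for the disturbance when their turn comes.

> **Algorithm 1: Phase design by staged rounding**
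>
> 1. Choose scales satisfying (4) and (5), and initialize $z_j=\mu_j$.
> 2. For each nonempty $S_\ell$, in decreasing order of $\ell$:
>    - For every $j\in S_\ell$, compute $b_j=h_j(\mathbf z)-\Gamma_jz_j$.
>    - For every $j\in S_\ell$, select a chord in (6) whose two endpoints $p$ both satisfy $|b_j+\Gamma_jp|\ge2^\ell/3$.
>    - Move all $z_j$, $j\in S_\ell$, to endpoints of these chords so that (7) holds.
> 3. Return $\boldsymbol\theta_j=z_j\boldsymbol\theta_j^\star$.

For small $\rho$, a simpler variant uses diameters as chords. It is described in Appendix A.

### C. Computation Complexity

The design is computed at the PS. It needs $A$ and $\mathbf d$, and sends one phase to each user. The scales are found in at most $2mr$ single-user reassignments. There are at most $m$ groups, and each requires one Komlós signing per bit of precision. Polynomial-time signing algorithms are available; see [17] and the references there. Using them changes only the absolute constants.

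## IV. Gain and Convergence Analysis

Our main result holds for every matrix satisfying the leakage bound.

**Theorem 1 (Worst-user gain).** *Let $A\in\mathbb C^{m\times m}$ have positive diagonal entries $\Gamma_i$ and satisfy*

$$\sum_{i\ne j}|a_{ij}|^2\le\rho\,\Gamma_j^2\qquad\text{for every }j.$$

*For every $\mathbf d\in\mathbb C^m$, there are $z_1,\dots,z_m$ of modulus one such that*

$$\Bigl|d_i+\sum_ja_{ij}z_j\Bigr|\ge c(\rho)\,\Gamma_i\qquad\text{for every }i,$$

*where*

$$c(\rho)=\max\Bigl\{1-86\sqrt\rho,\ \tfrac1{24}\,2^{-C\rho}\Bigr\}.$$

*Proof.* See Appendix A.

Together with Lemma 1, this gives a guarantee that can be checked one user at a time.

**Corollary 1.** *Consider any passive network of the form (1) in which every surface delivers to its owner at least a fraction $\chi\in(0,1)$ of the power it intercepts. Some phase-only configuration satisfies $|h_i|\ge c(1/\chi-1)\Gamma_i$ for all users.*

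The number $\rho$ in Theorem 1 can be replaced by the spectral radius of $Q$. Indeed, multiplying $d_i$ and row $i$ of $A$ by $\lambda_i>0$ leaves the conclusion unchanged. It replaces the leakage by $\max_j\sum_i\lambda_i^2Q_{ij}/\lambda_j^2$, whose infimum is that spectral radius. Compactness of the set of phases gives the limiting statement.

A constant discrepancy bound is essential to our proof, because $C$ is proportional to its square. Substituting a bound of order $\sqrt{\log m}$ in Algorithm 1 would give only $m^{-O(\rho)}$.

We now turn to learning, under the three assumptions used in [5].

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** The stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** For all $i$ and $\mathbf w$, $\mathbb E\|\nabla F_i(\mathbf w,\xi)\|^2\le G^2$.

**Theorem 2 (Convergence).** *Suppose that in every round the estimated channels have leakage at most $\rho$ and stand-alone gains at least $\Gamma$. Choose the phases by Theorem 1 and use (3) with $\gamma=c(\rho)\Gamma$. Under Assumptions 1–3 and for $\eta\le1/(2L)$,*

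$$\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le{}&
\underbrace{\frac{2(F(\mathbf w_0)-F_*)}{\eta T}}_{\text{optimization error}}
+\underbrace{L^2\eta^2(\tau-1)^2G^2}_{\text{local update error}}
+\underbrace{2L\eta\sigma^2\sum_i\alpha_i^2}_{\text{statistical error}}\\
&+\underbrace{\frac{L\eta G^2\widetilde\sigma_h^2}{c(\rho)^2\Gamma^2}\sum_i\alpha_i^2}_{\text{channel estimation error}}
+\underbrace{\frac{L\eta G^2q\sigma_c^2\alpha_{\max}^2}{2Pc(\rho)^2\Gamma^2}}_{\text{channel noise error}} .
\end{aligned}$$

*Proof.* See Appendix B.

Without cross-reflections, the same bound holds with $c(\rho)$ replaced by one. Cross-reflections thus multiply the two communication terms by a factor independent of $m$, while every user participates in every round.

For $\alpha_i=1/m$, $T\ge m$, and $\eta=\sqrt{m/T}/(2L)$, the bound is $O(1/\sqrt{mT}+m/T)$. The last term disappears when $\tau=1$.

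## V. Extensions

The exponential dependence on $\rho$ can be avoided if the surfaces may be reconfigured within a round.

**Theorem 3 (Several configurations).** *Under (2), for every integer $R\ge1$ there are phase-only configurations $\mathbf z^{(0)},\dots,\mathbf z^{(R)}$ such that, for all $i$,*

$$\frac1{R+1}\sum_{n=0}^R|h_i(\mathbf z^{(n)})|^2\ge|d_i|^2+\Bigl(1-272\sqrt{\rho/R}\Bigr)_+^2\Gamma_i^2 .$$

If each user repeats its signal with matched precoding and the PS adds the received slots, the left side is the effective power gain per slot. Thus $O(1+\rho)$ slots recover a quarter of every stand-alone power gain, for any number of users.

A single configuration can also protect several links per user, such as distinct uplink and downlink channels.

**Theorem 4 (Several links).** *Let $h_i^f(\mathbf z)=d_i^f+\sum_ja_{ij}^fz_j$ for $f=1,\dots,J$. Suppose that*

$$|a_{jj}^f|\ge\Gamma_j>0\quad\text{for all }j,f,\qquad\sum_f\sum_{i\ne j}|a_{ij}^f|^2\le\rho\Gamma_j^2\quad\text{for all }j.$$

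*For an absolute constant $C'$, some phase-only configuration satisfies*

$$|h_i^f(\mathbf z)|\ge\frac{2^{-C'J^2\rho}}{32J}\,\Gamma_i\qquad\text{for all }i,f.$$

Finally, if reflection amplitudes can be reduced, a correlation bound can replace the leakage bound. The matrix may now be rectangular, so the result also applies to a shared surface.

**Theorem 5 (Strong leakage).** *Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb C^n$ be nonzero, and suppose that, for some $\kappa>0$,*

$$\sum_{i\ne j}\frac{|\mathbf a_i^H\mathbf a_j|^2}{\|\mathbf a_i\|^2\|\mathbf a_j\|^2}\le\kappa\qquad\text{for every }j.$$

*For every $\mathbf d$, there is $\mathbf z$ with $\|\mathbf z\|_\infty\le1$ and*

$$|d_i+\mathbf a_i^T\mathbf z|\ge\frac{2^{-C\kappa}}{2064}\,\|\mathbf a_i\|_2\qquad\text{for every }i.$$

In model (1), $\|\mathbf a_i\|_2^2=\Gamma_i^2+\sum_{j\ne i}|a_{ij}|^2$. The power reflected by other users' surfaces therefore counts toward this guarantee.

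*Proofs.* See Appendix C.

## VI. Comparison with Baselines

We compare analytically with two natural baselines.

- **Uncoordinated design.** The phases may depend on the direct links, the users' own reflected links, and shared randomness. They are independent of the cross-reflections.
- **Best response.** Users take turns maximizing their own effective channels, with perfect CSI.

For independent zero-mean, unit-variance symbols, the least mean-squared error in computing their average by linear power control is

$$\operatorname{MSE}=\inf_{\beta\ne0,\ |v_i|^2\le P}\ \sum_i\Bigl|\frac{h_iv_i}{\beta}-\frac1m\Bigr|^2+\frac{\sigma_c^2}{|\beta|^2}.$$

**Proposition 1.** *Fix $\rho,P,\sigma_c^2>0$.*

*(a) There are random networks with $\Gamma_i=1$ whose leakage is at most $\rho$ with probability tending to one, and in which every uncoordinated design satisfies*

$$\min_i|h_i|^2=O(1/m),\qquad \operatorname{MSE}=\Omega(m^{-3/2})$$

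*in probability. Whenever the leakage is at most $\rho$, Theorem 1 gives $\min_i|h_i|\ge c(\rho)$ and $\operatorname{MSE}=O(m^{-2})$.*

*(b) There is a two-user network with leakage one in which every best-response step makes the other user's channel zero.*

*Proof.* See Appendix D.

Small leakage therefore does not justify ignoring cross-reflections as the network grows, and linear power control cannot repair the resulting loss.

## VII. Conclusion

Personal surfaces can give all users a fixed fraction of their stand-alone gains in networks of any size. Only one common phase per surface needs to be coordinated. For passive networks, the fraction is determined by how efficiently each surface serves its owner. Cross-reflections consequently change the communication terms of the OTA-FL convergence bound by a factor independent of the number of users.

We have not determined the best dependence on $\rho$. In particular, we do not know whether $c(\rho)$ can be replaced by a positive absolute constant.

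## Appendix A: Proof of Theorem 1

We use the following result.

**Komlós theorem [15].** *If $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^M$ have Euclidean norm at most one, there are signs $\varepsilon_j\in\{-1,1\}$ such that*

$$\Bigl\|\sum_j\varepsilon_j\mathbf v_j\Bigr\|_\infty\le K_0:=3\sqrt{2\pi}.$$

The proof in [16] gives the constant 36, which would change only our numerical constants.

### A. Three lemmas

The first lemma uses the binary rounding argument of Lovász, Spencer, and Vesztergombi [20].

**Lemma 2.** *Let $\mu_j$ lie on the segment $[p_j,p_j']\subset\mathbb C$, and let $\mathbf v_j\in\mathbb C^M$ satisfy $|p_j-p_j'|\,\|\mathbf v_j\|_2\le1$. There are $z_j\in\{p_j,p_j'\}$ such that*

$$\Bigl\|\sum_j(z_j-\mu_j)\mathbf v_j\Bigr\|_\infty\le K.$$

*Proof.* Write $\mu_j=p_j+x_j(p_j'-p_j)$ with $x_j\in[0,1]$. Regard $(p_j'-p_j)\mathbf v_j$ as a vector in the unit ball of $\mathbb R^{2M}$.

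Suppose all $x_j$ are multiples of $2^{-k}$, with $k\ge1$. Apply the Komlós theorem to the indices for which $2^kx_j$ is odd, and add $\varepsilon_j2^{-k}$ to these $x_j$. All coefficients become multiples of $2^{-(k-1)}$ and remain in $[0,1]$. Each real coordinate of the weighted sum changes by at most $K_02^{-k}$.

Repeating this step makes every coefficient zero or one, with total change at most $K_0$ per real coordinate. Each complex coordinate thus changes by at most $\sqrt2K_0=K$. General coefficients follow by approximation, since there are finitely many choices of endpoints. ∎

**Lemma 3.** *Let $Q$ be a nonnegative $m\times m$ matrix with zero diagonal and column sums at most $\rho$. Give each index a list of $r$ distinct integers. One can choose $\ell_j$ from the list of $j$ so that*

$$\sum_iQ_{ij}2^{-|\ell_i-\ell_j|}\le\frac{10\rho}{r}\qquad\text{for every }j. \tag{8}$$

*At most $2mr$ reassignments are needed from any initial choice.*

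*Proof.* Define

$$\boldsymbol\pi=\sum_{n\ge0}\Bigl(\frac Q{2\rho}\Bigr)^n\mathbf 1 .$$

The column-sum bound gives convergence and $\sum_j\pi_j\le2m$. Also, $\pi_j\ge1$, and $Q\boldsymbol\pi=2\rho(\boldsymbol\pi-\mathbf 1)\le2\rho\boldsymbol\pi$ entrywise.

Consider the potential

$$\Phi=\sum_{i,j}\pi_jQ_{ij}2^{-|\ell_i-\ell_j|}\in[0,2m\rho].$$

The part that depends on $\ell_j$ is

$$\Phi_j=\sum_{i\ne j}(\pi_jQ_{ij}+\pi_iQ_{ji})2^{-|\ell_i-\ell_j|}.$$

Its coefficients sum to at most $3\rho\pi_j$. Since $\sum_{k\in\mathbb Z}2^{-|k|}=3$, averaging over the list of $j$ shows that some choice gives $\Phi_j\le9\rho\pi_j/r$.

If (8) fails at $j$, the current value of $\Phi_j$ exceeds $10\rho\pi_j/r$. Reassigning $j$ then decreases $\Phi$ by more than $\rho/r$. This can happen at most $2mr$ times. ∎

**Lemma 4.** *Both chords in (6) contain $\mu_j$ and have length at most $8s_j/3$. For every $b\in\mathbb C$, both endpoints $p$ of at least one chord satisfy $|b+\Gamma_jp|\ge2^{\ell_j}/3$.*

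*Proof.* We have $e(\tan\phi)=\exp(2\jmath\phi)$. The chord joining the angles $2\phi$ and $-2\psi$ meets the real axis at $\cos(\phi+\psi)/\cos(\phi-\psi)$. Hence, for $x,y>0$,

$$\frac{1-xy}{1+xy}\in[e(x),e(-y)]. \tag{9}$$

Moreover,

$$|e(x)-e(y)|=\frac{2|x-y|}{\sqrt{(1+x^2)(1+y^2)}},$$

so

$$|x-y|\le|e(x)-e(y)|\le2|x-y|\qquad(|x|,|y|\le1). \tag{10}$$

These facts prove the first assertion. They also show that the four endpoints are at least $2s_j/3$ apart. The open disc of radius $s_j/3$ centered at $-b/\Gamma_j$ therefore contains at most one endpoint, so one chord has both endpoints outside it. ∎

### B. The bound for arbitrary leakage

Lemma 3 supplies scales satisfying (4) and (5). Lemma 4 supplies the chords required by Algorithm 1. We next show that (7) can be met.

Fix a stage $\ell$. For $j\in S_\ell$, define a vector indexed by the users $i$ with $\ell_i\ge\ell$:

$$v_j(i)=\frac{150\,a_{ij}}{2^{(\ell_i+\ell)/2}}\quad(i\ne j),\qquad v_j(j)=0. \tag{11}$$

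Let $[p_j,p_j']$ be the selected chord. Since $s_j\Gamma_j=2^\ell$, condition (5) gives

$$|p_j-p_j'|^2\|\mathbf v_j\|_2^2
\le400^2\sum_{i:\,\ell_i\ge\ell}Q_{ij}2^{-(\ell_i-\ell)}\le1 .$$

Lemma 2 now gives endpoints satisfying (7).

Fix a user $i$. When $b_i$ is computed, surfaces at larger scales have their final values, and all other surfaces have their provisional values. Its final channel is therefore

$$h_i=b_i+\Gamma_iz_i+\sum_{\ell\le\ell_i}\ \sum_{j\in S_\ell\setminus\{i\}}a_{ij}(z_j-\mu_j). \tag{12}$$

By the choice of chord and (7),

$$|h_i|\ge2^{\ell_i}\Bigl(\frac13-\frac K{150}\sum_{k\ge0}2^{-k/2}\Bigr)\ge\frac{2^{\ell_i}}{12}.$$

Here we used $\sum_{k\ge0}2^{-k/2}<3.42$ and $10.7\cdot3.42/150<1/4$. Finally, (4) and $r\le C\rho+1$ give

$$|h_i|\ge\frac{2^{-C\rho}}{24}\,\Gamma_i.$$

### C. The bound for small leakage

Run the same procedure with $\ell_j=\lfloor\log_2\Gamma_j\rfloor$ and $\mu_j=0$. For user $j$, select the diameter perpendicular to $b_j$, or any diameter if $b_j=0$. Both endpoints satisfy

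$$|b_j+\Gamma_jp|=\sqrt{|b_j|^2+\Gamma_j^2}\ge\Gamma_j.$$

At stage $\ell$, put $v_j(i)=a_{ij}/(4\sqrt\rho\,2^\ell)$ for $i\ne j$, and $v_j(j)=0$. By (2) and $\Gamma_j<2^{\ell+1}$, we have $2\|\mathbf v_j\|_2\le1$. Lemma 2 bounds the inner sum in (12) by $4K\sqrt\rho\,2^\ell$. Consequently,

$$|h_i|\ge\Gamma_i-8K\sqrt\rho\,2^{\ell_i}\ge(1-86\sqrt\rho)\Gamma_i .$$

Choosing the construction with the larger bound proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the past, the current channel estimates, and the numbers of local steps. Define

$$\mathbf g_t=\sum_i\frac{\alpha_i}{\tau_t^i}\sum_{k<\tau_t^i}\nabla F_i(\mathbf w^i_{t,k}),\qquad
\boldsymbol\zeta_t=\sum_i\alpha_i\mathbf p_t^i-\mathbf g_t.$$

The sampling errors are martingale differences and are independent across users. Hence

$$\mathbb E_t\boldsymbol\zeta_t=0,\qquad \mathbb E_t\|\boldsymbol\zeta_t\|^2\le\sigma^2\sum_i\alpha_i^2.$$

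The update is $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf v_t$, where

$$\mathbf v_t=\mathbf g_t+\boldsymbol\zeta_t+\sum_i\alpha_i\operatorname{Re}\Bigl(\frac{\Delta_t^i}{\widehat h_t^i}\Bigr)\mathbf p_t^i+\frac{\operatorname{Re}\mathbf n_t}{\beta}.$$

Theorem 1 gives $|\widehat h_t^i|\ge\gamma$. By the assumptions on estimation errors and noise, $\mathbb E_t\mathbf v_t=\mathbb E_t\mathbf g_t$ and

$$\mathbb E_t\|\mathbf v_t\|^2\le2\mathbb E_t\|\mathbf g_t\|^2+V,\qquad
V=\Bigl(2\sigma^2+\frac{G^2\widetilde\sigma_h^2}{\gamma^2}\Bigr)\sum_i\alpha_i^2+\frac{q\sigma_c^2}{2\beta^2}.$$

Assumption 3 gives $\mathbb E_t\|\mathbf w^i_{t,k}-\mathbf w_t\|^2\le\eta^2k^2G^2$. By smoothness and Jensen's inequality,

$$\mathbb E_t\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2\le L^2\eta^2(\tau-1)^2G^2.$$

Apply the descent inequality and the identity $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$ to obtain

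$$\begin{aligned}
\mathbb E_tF(\mathbf w_{t+1})\le{}&F(\mathbf w_t)-\frac\eta2\|\nabla F(\mathbf w_t)\|^2-\Bigl(\frac\eta2-L\eta^2\Bigr)\mathbb E_t\|\mathbf g_t\|^2\\
&+\frac{L^2\eta^3(\tau-1)^2G^2}{2}+\frac{L\eta^2V}{2}.
\end{aligned}$$

The term containing $\|\mathbf g_t\|^2$ is nonpositive. Take expectations, sum over $t$, and divide by $\eta T/2$. Substituting $\beta$ and $\gamma$ completes the proof. ∎

## Appendix C: Proofs of Theorems 3–5

*Proof of Theorem 3.* Apply Lemma 3 with every list equal to $\{1,\dots,R\}$. Each resulting group $S_\ell$ has internal leakage at most $10\rho/R$. Apply Theorem 1 separately to each group, with zero direct links. Since $86\sqrt{10}<272$, we obtain phases satisfying

$$\Bigl|\sum_{j\in S_{\ell_i}}a_{ij}z_j\Bigr|\ge\Bigl(1-272\sqrt{\rho/R}\Bigr)_+\Gamma_i.$$

Set $z_j^{(n)}=z_j\exp(2\pi\jmath n\ell_j/(R+1))$. Parseval's identity gives

$$\frac1{R+1}\sum_{n=0}^R|h_i(\mathbf z^{(n)})|^2=|d_i|^2+\sum_{\ell=1}^R\Bigl|\sum_{j\in S_\ell}a_{ij}z_j\Bigr|^2.$$

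Keeping only $\ell=\ell_i$ in the last sum proves the claim. ∎

*Proof of Theorem 4.* Set $Q_{ij}=\sum_f|a_{ij}^f|^2/\Gamma_j^2$ for $i\ne j$, and let

$$\epsilon=\frac1{1760J},\qquad r=\Bigl\lceil\frac{10\rho}{\epsilon^2}\Bigr\rceil.$$

Lemma 3 gives scales satisfying (4) for which the left side of (8) is at most $\epsilon^2$.

With $s=s_j$, give user $j$ the $J+1$ chords

$$\Bigl[e(x_k),\,e\Bigl(-\frac{s^2}{2x_k}\Bigr)\Bigr],\qquad x_k=\frac s2\Bigl(1+\frac kJ\Bigr),\quad 0\le k\le J.$$

By (9), they all contain $\mu_j=(1-s^2/2)/(1+s^2/2)$. By (10), their lengths are at most $3s$, and their endpoints are at least $s/(4J)$ apart.

When user $j$ is processed, let $b_j^f=h_j^f(\mathbf z)-a_{jj}^fz_j$. For each $f$, the inequality

$$|b_j^f+a_{jj}^fp|<\frac{2^{\ell_j}}{8J}$$

defines an open disc of radius at most $s/(8J)$. Each disc contains at most one endpoint, so some chord has both endpoints outside all $J$ discs.

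At stage $\ell$, apply Lemma 2 with coordinates

$$v_j(i,f)=\frac{a_{ij}^f}{3\epsilon\,2^{(\ell_i+\ell)/2}}\qquad(i\ne j,\ \ell_i\ge\ell),$$

and all other coordinates zero. Its hypothesis follows from (8). Summing the disturbances as in (12) gives

$$|h_i^f|\ge2^{\ell_i}\Bigl(\frac1{8J}-110\epsilon\Bigr)=\frac{2^{\ell_i}}{16J}.$$

By (4), the theorem holds with $C'=10\cdot1760^2$. ∎

*Proof of Theorem 5.* Let $\mathbf e_i=\mathbf a_i/\|\mathbf a_i\|$. We seek $\mathbf z=\frac1{86}\sum_jx_j\overline{\mathbf e}_j$ with real $x_j$. Then

$$\frac{86(d_i+\mathbf a_i^T\mathbf z)}{\|\mathbf a_i\|}=\frac{86d_i}{\|\mathbf a_i\|}+x_i+\sum_{j\ne i}(\mathbf e_i^T\overline{\mathbf e}_j)x_j. \tag{13}$$

The matrix on the right has unit diagonal and leakage at most $\kappa$.

Run Algorithm 1 on this system with $\rho=\kappa$ and provisional values zero. Replace the two chords by $[-s_j,s_j]$ and $[-s_j/3,s_j/3]$, where $s_j=2^{\ell_j}\le1$. Their endpoints are still at least $2s_j/3$ apart, so one segment has the required margin at both endpoints.

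At stage $\ell$, append $\overline{\mathbf e}_j/(4\cdot2^\ell)$ to the vector (11). The selected segment has length at most $2s_j$. Its squared length times the squared norm of the extended vector is thus at most

$$(3/4)^2+(1/2)^2<1.$$

Lemma 2 applies. The original coordinates show, exactly as in Appendix A, that (13) has modulus at least $2^{-C\kappa}/24$. The appended coordinates give

$$\Bigl\|\sum_jx_j\overline{\mathbf e}_j\Bigr\|_\infty\le4K\sum_{\ell\le0}2^\ell<86.$$

Hence $\|\mathbf z\|_\infty\le1$, and the claim follows from $24\cdot86=2064$. ∎

## Appendix D: Proof of Proposition 1

*(a)* Take $N=1$, $d_i=0$, and $a_{ii}=1$. Let the off-diagonal entries be independent $\mathcal{CN}(0,\nu/(m-1))$ variables, where $\nu=\rho/2$. The Chernoff bound for sums of exponential variables shows that (2) fails with probability at most $m(2/e)^{m-1}$.

Condition on the phases of an uncoordinated design. The channels $h_i$ are independent $\mathcal{CN}(z_i,\nu)$ variables. Their densities on the unit disc are at least $e^{-4/\nu}/(\pi\nu)$. With $p=e^{-4/\nu}/\nu$, it follows that

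$$\Pr(|h_i|\le x)\ge px^2\qquad(0\le x\le1).$$

Thus $\Pr(\min_i|h_i|^2>y/m)\le e^{-py}$ for $0\le y\le m$. Also, with probability tending to one, at least $p\sqrt m/8$ users have $|h_i|\le m^{-1/4}/2$.

On the latter event, consider any power control and put $x=|\beta|/(m\sqrt P)$.

- If $x\le m^{-1/4}$, the noise term is at least $(\sigma_c^2/P)m^{-3/2}$.
- If $x>m^{-1/4}$, each of those users has $|h_iv_i/\beta|\le1/(2m)$. Their misalignment terms sum to at least $(p/32)m^{-3/2}$.

This proves the lower bound. For the phases of Theorem 1, take $\beta=m\sqrt P\,c(\rho)$ and $v_i=\beta/(mh_i)$. The error is then $\sigma_c^2/(Pc(\rho)^2m^2)$.

*(b)* Let $h_1=z_1+z_2$ and $h_2=z_2-z_1$. The best response of user 1 is $z_1=z_2$, which gives $h_2=0$. The best response of user 2 is $z_2=-z_1$, which gives $h_1=0$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *Proc. AISTATS*, 2017.

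[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, 2020.

[4] H. Liu, X. Yuan, and Y.-J. A. Zhang, "Reconfigurable intelligent surface enabled federated learning: A unified communication-learning design approach," *IEEE Trans. Wireless Commun.*, 2021.

[5] J. Mao and A. Yener, "Adaptive personalized over-the-air federated learning with reflecting intelligent surfaces," arXiv:2412.03514, 2024.

[6] S. Zhang and R. Zhang, "Intelligent reflecting surface aided multi-user communication: Capacity region and deployment strategy," arXiv:2009.02324, 2020.

[7] L. Yashvanth and C. R. Murthy, "Distributed IRSs always benefit every mobile operator," arXiv:2401.08434, 2024.

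[8] Z. Wu, M. Nerini, and B. Clerckx, "RIS optimization and scaling laws in multi-operator systems: Is quadratic scaling achievable?" arXiv:2605.01389, 2026.

[9] J. He, K. Yu, and Y. Shi, "Coordinated passive beamforming for distributed intelligent reflecting surfaces network," arXiv:2002.05915, 2020.

[10] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, pp. 990–993, 1951.

[11] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, pp. 535–543, 1991.

[12] A. Akopyan and A. Polyanskii, "A short proof of Ball's plank theorem," arXiv:2609.36163, 2026.

[13] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[14] A. Glazyrin, R. Karasev, and A. Polyanskii, "Extensions of polynomial plank covering theorems," arXiv:2211.10886, 2022.

[15] Guo, Fang, and Lu, preprint proving the Komlós conjecture by directional total variation, 2026. The result and its constant are also stated in [17, Sec. 1].

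[16] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[17] E. Anand and P. Chen, "The Komlós problem in matrix-multiplication time," arXiv:2610.20995, 2026.

[18] A. Girão, T. Kittipassorn, and K. Popielarz, "Generalized majority colourings of digraphs," *Combin. Probab. Comput.*, 2017.

[19] F. Knox and R. Šámal, "Linear bound for majority colourings of digraphs," *Electron. J. Combin.*, 2018.

[20] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.

[21] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood polynomials exist," *Ann. of Math.*, vol. 192, pp. 977–1004, 2020.

[22] S. Shen, B. Clerckx, and R. Murch, "Modeling and architecture design of reconfigurable intelligent surfaces using scattering parameter network analysis," *IEEE Trans. Wireless Commun.*, 2022.
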